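# A Short Proof and a Correction of the Functional CLT for Density Estimation in Nonparametric Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao and Hernandez-Bejarano (2026) state a $\sqrt n$-rate functional central limit theorem for a plug-in estimator of the response density in nonparametric regression with parametric noise. We give a short proof of a corrected version, based on the fact that partial sums of kernel regression residuals are $o_p(\sqrt n)$. We assume a Lipschitz regression function and a positive Lipschitz design density on a compact interval, an undersmoothing bandwidth, and a smooth noise family with finite variance. Counterexamples show that three amendments are needed: boundary trimming can create a bias larger than $n^{-1/2}$, skewed noise can change the covariance, and the score needs some smoothness in the noise argument. Under our assumptions, the original conclusion holds unchanged for the untrimmed estimator with a nonnegative kernel and a symmetric noise family.

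**JEL Codes:** C12; C14.

**Keywords:** Boundary trimming; Density estimation; Functional convergence; Nonparametric regression; Residual partial sums.

## 1 Introduction

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be a random sample from
$$Y=\mu(X)+e,\qquad \mathbb E(e)=0. \tag{1}$$
Here $X$ takes values in $\mathcal X=[a,A]$, the function $\mu$ is unknown, and $e$ is independent of $X$ with density $f_e(\cdot|\theta)$ for an unknown $\theta\in\Theta$. The response has density $f_Y(y)=\mathbb E f_e(y-\mu(X)|\theta)$.

Zhao and Hernandez-Bejarano (2026), henceforth ZH, estimate this density by
$$\hat f_Y(y)=\frac1{|\mathcal N|}\sum_{i\in\mathcal N}f_e(y-\hat\mu(X_i)|\hat\theta),\qquad \mathcal N=\{i:X_i\in\mathcal X_n\}. \tag{2}$$
For a kernel $K$ supported on $[-L,L]$, a bandwidth $h=h_n$ and $K_h(u)=K(u/h)/h$, the ingredients are
$$\hat\mu(x)=\frac{\sum_{j=1}^nK_h(x-X_j)Y_j}{\sum_{j=1}^nK_h(x-X_j)},\qquad \hat e_i=Y_i-\hat\mu(X_i),\qquad \hat\theta=\operatorname*{argmax}_{\vartheta\in\Theta}\sum_{i\in\mathcal N}\log f_e(\hat e_i|\vartheta).$$
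Their Theorem 1 asserts that $\sqrt n(\hat f_Y-f_Y)$ converges to a centered Gaussian process. It is stated for the *trimmed* estimator, with $\mathcal X_n=[a+Lh,A-Lh]$. Their proof and simulations work with the *untrimmed* estimator, with $\mathcal X_n=\mathcal X$. We treat both.

Related work follows two directions. One estimates $f_Y$ by convolution when the noise density is also nonparametric [Escanciano and Jacho-Chávez (2012); Støve and Tjøstheim (2012); Schick and Wefelmeyer (2013)]. The other expands averages of functions of nonparametric residuals [Müller et al. (2004a, b)]. The proofs closest to our problem are those of ZH and of Schick and Wefelmeyer (2013, Section 7). Both first obtain uniform convergence rates for the smoother and its denominator, then replace the denominator and decompose a U-statistic.

The first goal of this paper is a proof that needs none of these steps. Least-squares residuals are orthogonal to the regressors. Kernel residuals are nearly orthogonal to every bounded Lipschitz function $g$:
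$$\sum_{i\in\mathcal N}g(X_i)\hat e_i=o_p(\sqrt n). \tag{3}$$
By summation by parts, it is enough to check this for indicators of intervals. Given the design, that is a single bias and variance calculation. It yields the linearization of $\hat f_Y$ for all $y$ at once, and it also supplies the correction term for $\hat\theta$. The probability tools we quote are Donsker's theorem, Kolmogorov's maximal inequality, the Hilbert space CLT and Wald's consistency theorem.

Several ideas are borrowed. The Taylor expansion of (2), the comparison of likelihoods used for consistency, and the control of a supremum through a derivative are in ZH. That the columns of a smoother matrix sum nearly to one is Lemma 4.4 of Müller et al. (2004b), and our Lemma 1(ii) adapts their argument to intervals. Writing smooth weights as integrals of indicators appears in Schick and Wefelmeyer (2013). Integrating a kernel by parts against the empirical process goes back to Nadaraya (1965). The correction in Lemma 3 has the form found for smooth functions of residuals by Müller et al. (2004a).

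The second goal is to correct the statement, because **Theorem 1 of ZH is false as printed**. There are three reasons.

1. Trimming produces a bias of order $h$, while $\sqrt n\,h\to\infty$. This already happens with normal noise.
2. Estimating $\mu$ affects $\hat\theta$ to first order. The effect vanishes for symmetric noise families but can change the covariance otherwise.
3. ZH assume the usual regularity conditions for maximum likelihood without listing them. If these concern only derivatives in the parameter, the $\sqrt n$ rate can fail. We therefore include smoothness of the score in the noise argument.

With the third point made explicit, our theorem gives the correct limit and identifies exactly when the printed one is valid. Our other assumptions are implied by those of ZH, apart from a kernel condition needed only for the untrimmed version.

Section 2 states the results, Section 3 gives the counterexamples, and Appendix A contains the proofs.

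## 2 Main results

A prime denotes a derivative in the noise argument $z$, and a dot denotes a derivative in the parameter $\vartheta$. The score is $\psi(z|\vartheta)=\partial\log f_e(z|\vartheta)/\partial\vartheta$. At the true parameter we write $f(z)=f_e(z|\theta)$, $\dot f(z)=\dot f_e(z|\theta)$ and $\psi(z)=\psi(z|\theta)$.

### 2.1 $\sqrt n$-rate functional CLT for $\hat f_Y(y)$

**Assumption 1.**

(i) $K$ is Lipschitz, vanishes outside $[-L,L]$, and satisfies $\int K(u)du=1$ and $\int uK(u)du=0$.

(ii) $nh^4\to0$ and $nh^2\to\infty$.

(iii) The pairs $(X_i,e_i)$ are iid, $e$ is independent of $X$, $\mathbb E e=0$ and $\sigma^2=\mathbb Ee^2<\infty$.

(iv) On $\mathcal X$, both $\mu$ and the density $f_X$ of $X$ are Lipschitz, and $f_X$ is bounded away from zero.

(v) For the untrimmed estimator only, $\int_{-L}^sK>0$ and $\int_{-s}^LK>0$ for $0\le s\le L$.

Parts (i)–(iv) follow from Assumption 2 of ZH, who take $\mu$ and $f_X$ twice differentiable. Part (v) keeps the denominator of $\hat\mu$ away from zero at the boundary. It holds for every nonnegative kernel satisfying (i).

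**Assumption 2.**

(i) $\Theta$ is compact, $\theta$ is an interior point, and the densities $f_e(\cdot|\vartheta)$ are positive and distinct.

(ii) $f_e$ is continuous, with bounded first and second partial derivatives in $(z,\vartheta)$.

(iii) For some $\epsilon>0$ and some $\ell_1$ with $\mathbb E\ell_1(e)<\infty$, we have $|(\log f_e)'(z+t|\vartheta)|\le\ell_1(z)$ for $|t|\le\epsilon$ and $\vartheta\in\Theta$.

(iv) $\mathbb E\psi(e)=0$, and $\mathcal I=\mathbb E[\psi(e)\psi(e)^T]=-\mathbb E\dot\psi(e|\theta)$ is finite and nonsingular.

**Assumption 3.** For $\vartheta$ near $\theta$, $\dot\psi(z|\vartheta)$ is jointly continuous, and $\psi(z)$ is twice differentiable. For some $\epsilon>0$ and all $|t|\le\epsilon$, $|\vartheta-\theta|\le\epsilon$,
$$|\dot\psi(z+t|\vartheta)|\le M_1(z),\qquad |\psi'(z+t)|+|\psi''(z+t)|\le M_2(z),$$
where $\mathbb EM_1(e)<\infty$ and $\mathbb EM_2(e)^2<\infty$.

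**Remark 1.** Assumption 2(ii)–(iii) is Assumption 3(ii)–(iii) of ZH. The remaining conditions spell out their Assumption 3(v), which refers to Casella and Berger (2002). The regularity in $z$ required by our Assumption 3 is not in that textbook's list. Proposition 1 shows that it cannot simply be deleted, although we do not claim it is the weakest possible condition.

Define
$$D(y)=\mathbb E\dot f(y-\mu(X)),\qquad \lambda=\mathbb E\psi'(e),\qquad \rho(y)=D(y)^T\mathcal I^{-1}\lambda,$$
$$\zeta_i(y)=\big[f(y-\mu(X_i))-f_Y(y)\big]-e_i\big[f'(y-\mu(X_i))+\rho(y)\big]+D(y)^T\mathcal I^{-1}\psi(e_i). \tag{4}$$
Put $\tau=0$ for the untrimmed estimator. For the trimmed estimator put
$$\tau(y)=L\sum_{x\in\{a,A\}}f_X(x)\big[f_Y(y)-f(y-\mu(x))\big].$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\mathcal Y$ be a bounded interval. Uniformly in $y\in\mathcal Y$,*
$$\hat f_Y(y)-f_Y(y)-h\tau(y)=\frac1n\sum_{i=1}^n\zeta_i(y)+o_p(n^{-1/2}). \tag{5}$$
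*Moreover, in the supremum norm,*
$$\big\{\sqrt n\,[\hat f_Y(y)-f_Y(y)-h\tau(y)],\ y\in\mathcal Y\big\}\Rightarrow\{G(y),\ y\in\mathcal Y\},$$
*where $G$ is a centered Gaussian process with covariance $\Sigma(y,y')=\mathbb E[\zeta_1(y)\zeta_1(y')]$. If $\mathbb E[e\psi(e)]=0$, then $\Sigma=\Sigma_0+\Sigma_\mu+\Sigma_\theta+\Sigma_\lambda$, where*
$$\begin{aligned}
\Sigma_0(y,y')&=\operatorname{Cov}\{f(y-\mu(X)),f(y'-\mu(X))\},\\
\Sigma_\mu(y,y')&=\sigma^2\,\mathbb E[f'(y-\mu(X))f'(y'-\mu(X))],\\
\Sigma_\theta(y,y')&=D(y)^T\mathcal I^{-1}D(y'),\\
\Sigma_\lambda(y,y')&=\sigma^2\big[\rho(y)\rho(y')+\rho(y)f_Y'(y')+f_Y'(y)\rho(y')\big].
\end{aligned}$$

The identity $\mathbb E[e\psi(e)]=0$ is equation (41) of ZH. It holds whenever every member of the family has mean zero and this constraint can be differentiated under the integral sign.

### 2.2 The original statement and the symmetric case

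The conclusion printed in ZH is that $\sqrt n(\hat f_Y-f_Y)$ converges on $\mathcal Y$ to a centered Gaussian process with covariance $\Sigma_0+\Sigma_\mu+\Sigma_\theta$.

**Corollary 1.** *Suppose Assumptions 1–3 hold.*

*(i) If $\mathbb E[e\psi(e)]=0$, the printed conclusion holds if and only if $\tau=0$ on $\mathcal Y$ and $\Sigma_\lambda=0$ on $\mathcal Y^2$.*

*(ii) If every $f_e(\cdot|\vartheta)$ is symmetric about zero, the printed conclusion holds for the untrimmed estimator. It holds for the trimmed estimator after subtracting $h\tau$.*

Part (ii) covers the normal and scaled Student $t$ families, with the scale in a compact subset of $(0,\infty)$ and the degrees of freedom in a compact subset of $(2,\infty)$.

## 3 Counterexamples

In each example $X$ is uniform on $[0,1]$, $K$ is the Epanechnikov kernel and $h=n^{-2/5}$. All the assumptions of ZH hold, with their Assumption 3(v) read as in Casella and Berger (2002). The first two examples also satisfy our Assumption 3.

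**Trimming.** Take Model 1 of ZH, with $\mu(x)=0.3+0.4x$ and $e\sim N(0,0.6^2)$, the variance being estimated. Then $f_Y(0.5)$ is the average of $f$ over $[-0.2,0.2]$, so
$$\tau(0.5)=2L\,[f_Y(0.5)-f(0.2)]>0.$$
By Theorem 1, the trimmed estimator satisfies $\sqrt n[\hat f_Y(0.5)-f_Y(0.5)]\to+\infty$ in probability. ZH remove the trimming by their Lemma 2. That lemma requires a mean-zero factor $g(e_i)$, which the leading term $f(y-\mu(X_i))$ lacks.

**Skewed noise.** Let $\mu\equiv0$, so that $\tau=0$. Take the centered Gumbel density $f(z)=W(z)\exp\{-W(z)\}$, where $W(z)=\exp(-z-\gamma)$ and $\gamma$ is Euler's constant. Let $f_e(z|\vartheta)=f(z/\vartheta)/\vartheta$, with $\Theta=[1/2,2]$ and $\theta=1$.

The derivatives of $\log f_e$ up to order three are bounded by a multiple of $(1+|z|)^3\{1+\exp(-2z)\}$, which has all moments under $f$. We have $f'/f=W-1$ and $\psi(z)=-1+z\{1-W(z)\}$. Integration by parts gives $\mathbb EW(e)=1$, $\mathbb E[eW(e)]=-1$ and $\mathbb E[e\psi(e)]=0$. Hence
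$$\lambda=\mathbb E[1-W(e)+eW(e)]=-1.$$
At the mode $y=-\gamma$ we have $f_Y'(y)=0$ and $D(y)=-f(y)$, so $\Sigma_\lambda(y,y)=\sigma^2f(y)^2/\mathcal I^2>0$. The printed variance is therefore too small. Lemma 3 of ZH misses this term because it relies on uniform convergence of the likelihood, which gives only consistency.

**A rough score.** The last example concerns Assumption 3.

**Proposition 1.** *Let $\mu\equiv0$, and fix either version of the estimator. There is a symmetric family satisfying Assumption 2, with $\sup_\vartheta f_e(z|\vartheta)=O(z^{-4})$ and with every $\vartheta$-derivative of $\log f_e$ bounded, such that $\sqrt n[\hat f_Y(y)-f_Y(y)]$ is not bounded in probability for some $y$.*

## References

Casella, G. and Berger, R. L. (2002). *Statistical Inference*. 2nd edition. Duxbury.

Escanciano, J. C. and Jacho-Chávez, D. T. (2012). $\sqrt n$-uniformly consistent density estimation in nonparametric regression models. *Journal of Econometrics*, 167:305–316.

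Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Müller, U. U., Schick, A., and Wefelmeyer, W. (2004a). Estimating linear functionals of the error distribution in nonparametric regression. *Journal of Statistical Planning and Inference*, 119:75–93.

Müller, U. U., Schick, A., and Wefelmeyer, W. (2004b). Estimating the error distribution function in nonparametric regression. Technical report, arXiv:1810.01645.

Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory of Probability and Its Applications*, 10:186–190.

Rudin, W. (1991). *Functional Analysis*. 2nd edition. McGraw-Hill.

Schick, A. and Wefelmeyer, W. (2013). Uniform convergence of convolution estimators for the response density in nonparametric regression. *Bernoulli*, 19:2250–2276.

Støve, B. and Tjøstheim, D. (2012). A convolution estimator for the density of nonlinear regression observations. *Scandinavian Journal of Statistics*, 39:282–304.

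van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhao, Z. and Hernandez-Bejarano, M. D. (2026). Density estimation and specification testing for nonparametric regression models. *Borradores de Economía*, No. 1358, Banco de la República.

## Appendices

## A Proofs

Unless other limits are shown, $i$ runs over $\mathcal N$ and $j$ over $1,\ldots,n$. Write $m=|\mathcal N|$ and $\mathcal X^\circ=[a+Lh,A-Lh]$. The letters $c,C$ denote positive constants. Assumption 1(ii) says that $h^2+1/(nh)=o(n^{-1/2})$. Put
$$\hat f_X(x)=\frac1n\sum_jK_h(x-X_j),\qquad w_{ij}=\frac{K_h(X_i-X_j)}{n\hat f_X(X_i)},\qquad b_i=\sum_jw_{ij}[\mu(X_j)-\mu(X_i)].$$
Since $\sum_jw_{ij}=1$, the estimation error at $X_i$ is
$$d_i:=\hat\mu(X_i)-\mu(X_i)=e_i-\hat e_i=b_i+\sum_jw_{ij}e_j. \tag{6}$$
We begin with two lemmas. The first involves only the design, and the second adds the noise.

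**Lemma 1.** *Under Assumption 1 there are events $\Omega_n$, determined by the design, with $\mathbb P(\Omega_n)\to1$, on which the following bounds hold uniformly in $i$, $j$ and intervals $J\subset\mathcal X_n$.*

*(i) Every interval of length $h$ contains $O(nh)$ design points, and $\hat f_X(X_i)\ge c$. Hence $m=n-O(nh)$, $w_{ij}=O(1/(nh))$, $b_i=O(h)$, and every row and column of $(w_{ij})$ has $O(nh)$ nonzero entries.*

*(ii) The column sums $c_j=\sum_{X_i\in J}w_{ij}$ satisfy $\sum_j(\mathbf 1_J(X_j)-c_j)^2=o(n)$.*

*(iii) $\sum_{X_i\in J}b_i=o(\sqrt n)$.*

*Proof.* Extend $\mu$ continuously by constants outside $\mathcal X$, and set
$$\beta(x)=\int K(u)[\mu(x-hu)-\mu(x)]\,du=O(h).$$
This function has compact support. Also $\eta:=\int|\beta'|\to0$, since translation of $\mu'$ is continuous in $L^1$.

Let $\Delta$ be the empirical minus the true distribution function of $X$, and let $\omega=\sup_{|s-t|\le Lh}|\Delta(s)-\Delta(t)|$. By Donsker's theorem [van der Vaart (1998, Theorem 19.3)], $\sqrt n\Delta$ converges weakly in the supremum norm to a process with bounded, uniformly continuous paths. We can therefore choose $\Omega_n$ on which
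$$\omega+\eta\sup|\Delta|=o(n^{-1/2}),\qquad\text{and in particular}\quad\omega=o(h).$$
If $k$ is Lipschitz and vanishes outside $[x-Lh,x+Lh]$, integration by parts gives
$$\Big|\frac1n\sum_jk(X_j)-\mathbb Ek(X)\Big|=\Big|\int k'(t)[\Delta(t)-\Delta(x)]\,dt\Big|\le\omega\int|k'|. \tag{7}$$

(i) The count follows from $\omega=o(h)$. Taking $k(t)=K_h(x-t)$ in (7) gives
$$\hat f_X(x)=f_X(x)\int_{\mathcal X}K_h(x-t)\,dt+O(h+\omega/h),\qquad x\in\mathcal X. \tag{8}$$
The integral equals one on $\mathcal X^\circ$. In the untrimmed case it is bounded away from zero on $\mathcal X$ by Assumption 1(v).

(ii) By (i), $c_j=O(1)$, so the points $X_j$ within $2Lh$ of an endpoint of $J$ contribute $O(nh)$. For any other point outside $J$, $c_j=0$. For any other point inside $J$, every $X_i$ within $Lh$ of it lies in $J\cap\mathcal X^\circ$, and (8) gives $\hat f_X(X_i)=f_X(X_j)+o(1)$. Applying (7) to $k(t)=K_h(t-X_j)$, we get
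$$c_j=\frac1{nf_X(X_j)}\sum_{i=1}^nK_h(X_i-X_j)+o(1)=1+o(1).$$

(iii) Points outside $\mathcal X^\circ$ contribute $O(nh^2)=o(\sqrt n)$, so we may assume $J\subset\mathcal X^\circ$. For $x\in J$, take $k(t)=K_h(x-t)[\mu(t)-\mu(x)]$. Then $\int|k'|=O(1)$ and $\mathbb Ek(X)=f_X(x)\beta(x)+O(h^2)$. Dividing (7) by (8) at $x=X_i$ gives $b_i=\beta(X_i)+O(h^2+\omega)$. Another integration by parts, with $\sup|\beta|\le\eta$, yields
$$\frac1n\sum_{X_i\in J}b_i=\int_J\beta f_X+O\big(h^2+\omega+\eta\sup|\Delta|\big).$$
Now $\beta=B'$ for $B(x)=\int K(u)\int_x^{x-hu}\mu(t)\,dt\,du$. We have $B=O(h^2)$, because $\int uK(u)du=0$ and $\mu$ is Lipschitz. Since $f_X$ is Lipschitz, integrating by parts gives $\int_JB'f_X=O(h^2)$. ♢

**Lemma 2.** *Suppose Assumption 1 holds.*

*(i) $\sum_ig(X_i)\hat e_i=o_p(\sqrt n)$, uniformly over Lipschitz functions $g$ with $|g|,|g'|\le C$.*

*(ii) $\max_i|d_i|=o_p(1)$.*

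*(iii) If $\mathbb Eq(e)^2<\infty$, then*
$$\sum_i|q(e_i)|d_i^2=o_p(\sqrt n)\qquad\text{and}\qquad\sum_iq(e_i)d_i=\mathbb Eq(e)\sum_ie_i+o_p(\sqrt n).$$

*Proof.* Condition on a design in $\Omega_n$, and write $\mathbb E_*$ for the conditional expectation. The errors remain iid, and all bounds below are uniform over such designs.

(i) Let $S(t)=\sum_i\hat e_i\mathbf 1\{X_i\le t\}$ and $J=\mathcal X_n\cap(-\infty,t]$. By (6) and Lemma 1,
$$\mathbb E_*S(t)^2=\Big(\sum_{X_i\in J}b_i\Big)^2+\sigma^2\sum_j(\mathbf 1_J(X_j)-c_j)^2=o(n),$$
uniformly in $t$. The claim follows from
$$\Big|\sum_ig(X_i)\hat e_i\Big|=\Big|g(A)S(A)-\int_a^Ag'(t)S(t)\,dt\Big|\le C|S(A)|+C\int_a^A|S(t)|\,dt.$$

(ii) Let $U(t)=\sum_je_j\mathbf 1\{X_j\le t\}$. Its values are partial sums of the errors taken in design order, so Kolmogorov's maximal inequality gives $\sup|U|=O_p(\sqrt n)$. Since $\sum_jK_h(x-X_j)e_j=\int K_h'(x-t)U(t)\,dt$ and $\int|K_h'|=O(1/h)$, we obtain $\max_i|d_i|=O_p(h+1/(\sqrt n\,h))$.

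(iii) Write $d_i=u_i+w_{ii}e_i$. Then $u_i$ is independent of $e_i$, and $\mathbb E_*u_i^2=O(h^2+1/(nh))=o(n^{-1/2})$. Thus $\mathbb E_*\sum_i|q(e_i)|u_i^2=o(\sqrt n)$. Also,
$$\sum_i|q(e_i)|w_{ii}^2e_i^2\le\frac C{(nh)^2}\Big(\sum_iq(e_i)^2\Big)^{1/2}\sum_ie_i^2=O_p\Big(\frac{\sqrt n}{nh^2}\Big).$$
This proves the first claim.

For the second, part (i) with $g=1$ gives $\sum_id_i=\sum_ie_i+o_p(\sqrt n)$, so we may assume $\mathbb Eq(e)=0$. For $i\ne l$, the expectation of $q(e_i)u_i\,q(e_l)u_l$ comes only from the term $w_{il}e_l$ of $u_i$ and the term $w_{li}e_i$ of $u_l$. Hence
$$\mathbb E_*\Big(\sum_iq(e_i)u_i\Big)^2=\mathbb Eq(e)^2\sum_i\mathbb E_*u_i^2+\big(\mathbb E[eq(e)]\big)^2\sum_{i\ne l}w_{il}w_{li}=o(\sqrt n)+O(1/h)=o(n).$$
Finally, $\mathbb E_*\sum_i|w_{ii}e_iq(e_i)|=O(1/h)=o(\sqrt n)$. ♢

**Proof of Theorem 1.** All remainders are uniform in $y\in\mathcal Y$. By Lemma 3(i) below, $\hat\theta$ is consistent. Taylor's formula and Assumption 2(ii) give
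$$f_e(y-\hat\mu(X_i)|\hat\theta)=f(y-\mu(X_i))-f'(y-\mu(X_i))d_i+\dot f(y-\mu(X_i))^T(\hat\theta-\theta)+O(d_i^2+|\hat\theta-\theta|^2).$$
Average this over $i$. The functions $x\mapsto f'(y-\mu(x))$ are uniformly bounded and Lipschitz, so Lemma 2(i) replaces $d_i=e_i-\hat e_i$ by $e_i$ in the second term. The average of $d_i^2$ is $o_p(n^{-1/2})$ by Lemma 2(iii). The average of $\dot f(y-\mu(X_i))$ tends to $D(y)$ by the law of large numbers, uniformly because these functions have a common Lipschitz constant in $y$. Therefore
$$\hat f_Y(y)=\frac1m\sum_i\big[f(y-\mu(X_i))-e_if'(y-\mu(X_i))\big]+[D(y)+o_p(1)]^T(\hat\theta-\theta)+o_p(n^{-1/2}). \tag{9}$$
Inserting Lemma 3(ii) gives
$$\hat f_Y(y)-f_Y(y)=\frac1m\sum_{i\in\mathcal N}\zeta_i(y)+o_p(n^{-1/2}). \tag{10}$$

Let $\mathbb H$ be the separable Hilbert space of absolutely continuous functions on $\overline{\mathcal Y}$ with finite norm $\|g\|^2=\int_{\mathcal Y}(g^2+g'^2)$. It embeds continuously in $C(\overline{\mathcal Y})$. By Assumption 2(ii), $\|\zeta_i\|\le C(1+|e_i|+|\psi(e_i)|)$.

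Normalized sums of iid centered elements of a separable Hilbert space with square-integrable norm converge to the Gaussian element with the same covariance [Ledoux and Talagrand (1991, Chapter 10)]. Thus $n^{-1/2}\sum_{i=1}^n\zeta_i\Rightarrow G$ in $\mathbb H$, and hence in the supremum norm. This settles the untrimmed case.

In the trimmed case, the omitted sum $\sum_{i\notin\mathcal N}\zeta_i(y)$ has mean
$$n\int_{\mathcal X\setminus\mathcal X^\circ}[f(y-\mu(x))-f_Y(y)]f_X(x)\,dx=-nh\tau(y)+O(nh^2).$$
Its variance in $\mathbb H$ is at most $n\mathbb E[\|\zeta_1\|^2\mathbf 1\{X_1\notin\mathcal X^\circ\}]=O(nh)$. So the omitted sum equals $-nh\tau+o_p(\sqrt n)$. Since $m/n=1+O_p(h)$, (10) becomes (5).

If $\mathbb E[e\psi(e)]=0$, the three terms of (4) are uncorrelated. Their covariances are $\Sigma_0$, $\Sigma_\mu+\Sigma_\lambda$ and $\Sigma_\theta$, where we used $\mathbb Ef'(y-\mu(X))=f_Y'(y)$. ♢

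**Proof of Corollary 1.** Part (i) follows from Theorem 1 and $\sqrt n\,h\to\infty$. In (ii), $f$ and $\psi$ are even, so $\psi'(z)$ and $z\psi(z)$ are odd. Hence $\lambda=0$ and $\mathbb E[e\psi(e)]=0$. ♢

**Lemma 3.** *(i) Under Assumptions 1–2, $\hat\theta\to\theta$ in probability. (ii) If Assumption 3 also holds, then*
$$\hat\theta-\theta=\frac{\mathcal I^{-1}}m\sum_i[\psi(e_i)-\lambda e_i]+o_p(n^{-1/2}).$$

*Proof.* (i) We use Wald's theorem [van der Vaart (1998, Theorem 5.14 and Lemma 5.35)] in the following form. Suppose the densities are distinct, uniformly bounded and continuous in a parameter ranging over a compact set, and $\mathbb E|\log f(e)|<\infty$. Then any sequence that maximizes the average log likelihood of an iid sample up to $o_p(1)$ is consistent.

Our densities are uniformly bounded because they share a Lipschitz constant. Also $\mathbb E|\log f(e)|<\infty$, because $f$ is bounded and its entropy is at most that of $N(0,\sigma^2)$. Given the design, $(e_i)_{i\in\mathcal N}$ is an iid sample of size $m$. By Lemma 2(ii) and Assumption 2(iii), with probability tending to one,
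$$\sup_\vartheta\frac1m\sum_i\big|\log f_e(\hat e_i|\vartheta)-\log f_e(e_i|\vartheta)\big|\le\max_i|d_i|\cdot\frac1m\sum_i\ell_1(e_i)=o_p(1).$$
So $\hat\theta$ is such a sequence.

(ii) With probability tending to one, $\hat\theta$ is interior and solves the likelihood equation, so
$$0=\frac1m\sum_i\psi(\hat e_i)+H(\hat\theta-\theta),\qquad H=\frac1m\sum_i\int_0^1\dot\psi\big(\hat e_i\,|\,\theta+s(\hat\theta-\theta)\big)\,ds.$$
By Assumption 3 and dominated convergence,
$$\mathbb E\sup_{|t|,|\vartheta-\theta|\le\delta}|\dot\psi(e+t|\vartheta)-\dot\psi(e|\theta)|\to0\qquad\text{as }\delta\to0.$$
Part (i), Lemma 2(ii) and the law of large numbers therefore give $H=-\mathcal I+o_p(1)$. Finally, Taylor's formula and Lemma 2(ii)–(iii), applied to each coordinate, give
$$\sum_i\psi(\hat e_i)=\sum_i\psi(e_i)-\sum_i\psi'(e_i)d_i+O_p\Big(\sum_iM_2(e_i)d_i^2\Big)=\sum_i[\psi(e_i)-\lambda e_i]+o_p(\sqrt n).$$
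The last sum is $O_p(\sqrt n)$, and the expansion follows. ♢

This completes the proof of Theorem 1. The remaining argument concerns only the third counterexample.

**Proof of Proposition 1.** Let $f(z)=c_0(2+\cos z^3)(1+z^2)^{-2}$ be a density. Let $\mathbb B$ be the Banach space of even $C^2$ functions $T$ with finite norm $\sum_{k=0}^2\sup_z|T^{(k)}(z)|(1+z^2)^{-k}$. For nonconstant $T\in\mathbb B$, consider the normalized family
$$f_e(z|\vartheta)=f(z)\exp\{\vartheta T(z)-\Lambda(\vartheta)\},\qquad\Theta=[-1,1],\quad\theta=0.$$
Since $|f^{(k)}(z)|\le C(1+z^2)^{k-2}$ for $k\le2$, it meets all the stated conditions, with $\ell_1(z)=C(1+z^2)$. The law of the data does not depend on $T$.

Suppose that $\sqrt n[\hat f_Y(y)-f_Y(y)]=O_p(1)$ for every such $T$ and every $y$. Equation (9) does not use Assumption 3. Applied at a point where $D(y)=f(y)[T(y)-\mathbb ET(e)]\ne0$, it gives $\hat\theta=O_p(n^{-1/2})$. The likelihood equation $m^{-1}\sum_iT(\hat e_i)=\Lambda'(\hat\theta)$ then yields
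$$S_n(T):=\sqrt n\Big[\frac1m\sum_iT(\hat e_i)-\mathbb ET(e)\Big]=O_p(1)\qquad\text{for every }T\in\mathbb B.$$
A pointwise bounded family of continuous linear maps from a Banach space into a topological vector space is equicontinuous [Rudin (1991, Theorem 2.6)]. Apply this to the maps $S_n$, with the topology of convergence in probability. It follows that $S_n(T_n)=O_p(1)$ for every bounded sequence $T_n$ in $\mathbb B$.

Take $R=n^{4/25}$ and $T_n(z)=\chi(z/R)\cos z^3$. Here $\chi$ is smooth, even, nonzero and supported in $1\le|z|\le2$, with $0\le\chi\le1$. This sequence is bounded in $\mathbb B$. The Riemann–Lebesgue lemma gives $R^3\,\mathbb ET_n(e)\to c_1=\frac{c_0}2\int\chi(u)u^{-4}du>0$. Since $R^3=o(\sqrt n)$,
$$\frac{R^3}m\sum_iT_n(\hat e_i)\to c_1\quad\text{in probability}. \tag{11}$$

On $\Omega_n$, write $\hat e_i=z_i-u_i$, with $z_i=(1-w_{ii})e_i$ and $u_i=\sum_{j\ne i}w_{ij}e_j$. Set $\xi_i=\chi(z_i/R)\cos(z_i^3-3z_i^2u_i)$. For large $n$,
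$$|T_n(\hat e_i)-\xi_i|\le C\big(|u_i|/R+Ru_i^2\big)\mathbf 1\{|e_i|\ge R/2\}+2\cdot\mathbf 1\{|u_i|>1\}.$$
The variables $u_i$ and $e_i$ are independent, $\mathbb E_*u_i^2=O(n^{-3/5})$, and $\mathbb P(|e|\ge R/2)=O(R^{-3})$. So the right side has conditional mean $o(R^{-3})$. By (11),
$$V_n:=\mathbf 1_{\Omega_n}\frac{R^3}m\sum_i\xi_i\to c_1\quad\text{in probability}.$$
The bound $|\xi_i|\le\mathbf 1\{|e_i|\ge R\}$ shows that $V_n$ is bounded in $L^2$. Hence $\mathbb EV_n\to c_1$.

On the other hand, the characteristic function $\varphi$ of $e$ satisfies $|\varphi(s)|\le\exp(-\sigma^2s^2/4)$ for small $s$. We have $R^2\max_j w_{ij}\to0$, and $\sum_{j\ne i}w_{ij}^2\ge c/(nh)$ by Lemma 1(i) and the Cauchy–Schwarz inequality. Therefore
$$|\mathbb E_*(\xi_i\,|\,e_i)|\le\chi(z_i/R)\prod_{j\ne i}|\varphi(3z_i^2w_{ij})|\le\exp\{-cR^4/(nh)\}=\exp(-cn^{1/25}).$$
Thus $\mathbb EV_n\to0$, a contradiction. ♢
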